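\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}
\def\sK{\mathsf{K}}
\def\sL{\mathsf{L}}
\def\sC{\mathsf{C}}
\def\cN{\mathcal{N}}

\title{Locally Softmax: Ten Alternatives Decide the Stability of Random Utility Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study additive random utility models on $n$ alternatives that coincide with the multinomial logit on every menu of at most $k$ alternatives and are otherwise arbitrary. We show: (i) for $k\ge 10$, their smoothness and differential consistency constants are bounded independently of $n$, so they inherit the regret rates of exponential weights and Exp3; (ii) ten is optimal, since the worst-case constants are $n^{2+o(1)}$ for $k=3,4,5$, $n^{1+o(1)}$ for $k=6,7$, and $n^{1/3+o(1)}$ for $k=8,9$, with corresponding regret lower bounds in the experts setting; and (iii) for $k\ge10$, the choice probabilities on every menu are logit up to a relative error that is exponentially small in $k$, uniformly in $n$.
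\end{abstract}

\section{Introduction}\label{s1}

Algorithms for the experts problem and the multi-armed bandit (MAB) problem must turn a vector of scores into a distribution over arms. The usual device is softmax, known in economics as the multinomial logit (MNL) and tied to the independence of irrelevant alternatives (IIA). \citet{MM} replace it by the choice probabilities of an additive random utility model (ARUM) whose errors may be dependent. Their guarantees rest on two properties of the surplus function: smoothness under full feedback, and differential consistency under bandit feedback. For generalized nested logit models, both constants are bounded in terms of the nest parameters alone. For a general ARUM, their Theorem~2.1 bounds the smoothness using only binary choices. That bound has order $n^2$, even when every binary choice is exactly logit.

This suggests a question. Suppose that a model cannot be distinguished from softmax on any menu of at most $k$ alternatives. We call such a model \emph{$k$-locally logit}. How large must $k$ be before the model is guaranteed to learn as well as softmax on all $n$ arms? The answer is ten, and it is described by the following exponents:
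\begin{equation}\label{eq:table}
\begin{array}{c|cccc}
k & 3,4,5 & 6,7 & 8,9 & \ge 10\\ \hline
\rho_k & 2 & 1 & 1/3 & 0
\end{array}
\end{equation}
The paper makes three contributions.

First, we prove that the second derivatives of a $k$-locally logit surplus function exceed those of the MNL by a factor of at most $O(n^{\rho_k})$ (Theorem~\ref{thm:upper}). We also prove that logit behavior on menus of size $O(\ln(1/\delta))$ forces logit probabilities on all menus, up to a factor $1\pm\delta$ (Theorem~\ref{thm:shares}).

Second, we show that every exponent in \eqref{eq:table} is exact (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}). In particular, a model can satisfy IIA on every menu of nine alternatives and still have a smoothness constant of order $n^{1/3}/(\ln n)^7$.

Third, we derive the consequences for learning. Over long horizons $T$, the worst regret of a tuned $k$-locally logit experts algorithm is $n^{\rho_k/2+o(1)}\sqrt T$. For $k\ge10$ the regret is $O(\sqrt{T\ln n})$ with full feedback and $O(\sqrt{nT\ln n})$ with bandit feedback, at every horizon.

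The main difficulty is that choices reveal only differences of errors. After exponentiation, small sets of errors look like independent exponential variables with a common \emph{unknown} rate. Our upper bounds use statistics whose mean vanishes at every rate. Our lower bounds use signed combinations of exponential laws with different rates.

\subsection{Related literature}

The gradient-based analysis of perturbation algorithms and the notion of differential consistency are due to \citet{ALT15,ALT16}. Smoothness estimates for surplus functions were obtained by \citet{MNS} and applied to learning by \citet{Melo} and \citet{MM}. Their dimension-free estimates assume independence or a particular joint law, whereas we assume only behavior on small menus.

For independent and identically distributed errors, logit behavior on triples already forces the Gumbel law \citep{Yellott}. For arbitrary random utility models with fixed utilities, \citet{CGKPT} show that menus of size about $\sqrt n$ are needed, and suffice, to approximate choices on large menus. Our setting lies between these two. Dependence is unrestricted, but the logit formula holds for all values of the deterministic utilities.

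The closest techniques come from limited independence. For $k$-wise independent uniform variables, \citet{Indyk} shows that each one is the minimum with probability $(1\pm e^{-\Omega(k)})/n$. This rate is optimal \citep{PT}. \citet{KS} settle the small values of $k$, and \citet{CHLW} treat the problem of several minima. We borrow from this literature the use of truncated inclusion--exclusion together with moment bounds. We also borrow the duality between nonnegative polynomials and moment problems \citep{BGP,PYY}. These works assume that the values of any $k$ variables have a known product law. Their results therefore do not cover locally logit models, where only the law of the differences is known. The determinant in Section~\ref{ss:K} adapts the classical use of moment matrices to detect mixtures \citep{Lindsay}.

\medskip
\noindent{\bfseries Notation:} Coordinates are written as subscripts, and $e_j$ is the $j$-th coordinate vector. For a set $S$ we put $q(S)=\sum_{a\in S}q_a$. The vector $x_{-ij}$ is $x$ without its coordinates $i$ and $j$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. In Section~\ref{s4} they may also depend on a fixed integer $J$. Throughout, $n\ge2$ and $k\ge3$.

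\section{Discrete Choice Preliminaries}\label{s2}

\subsection{Locally logit models}

An ARUM is given by a random vector $\epsilon\in\R^n$ with zero mean and a density of full support. Its surplus function is $E(u)=\E\max_i(u_i+\epsilon_i)$, and $p(u)=\nabla E(u)$ is its vector of choice probabilities. Independent Gumbel errors give the MNL, for which
\[
E_0(u)=\ln\sum_{i}e^{u_i},\qquad q_i(u)=\frac{e^{u_i}}{\sum_a e^{u_a}}.
\]

\begin{dfn}
An ARUM is \emph{$k$-locally logit} if, for every menu $S$ with $|S|\le k$, every $i\in S$ and every $u\in\R^n$,
\[
\P\big(u_i+\epsilon_i\ge u_a+\epsilon_a\text{ for all }a\in S\big)=\frac{e^{u_i}}{\sum_{a\in S}e^{u_a}}.
\]
\end{dfn}

The left side is the distribution function of $(\epsilon_a-\epsilon_i)_{a\in S\setminus\{i\}}$. The definition thus says that the differences among any $k$ errors have the same law as for independent standard Gumbel variables.

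Since each difference has a bounded density, $p$ is Lipschitz. Hence $\nabla^2E$ exists almost everywhere, and all inequalities involving it are meant in that sense. It is symmetric, its off-diagonal entries are nonpositive, and its rows sum to zero. Consequently,
\begin{equation}\label{eq:lap}
\la v,\nabla^2E\,v\ra=\sum_{i<j}(-\partial_{ij}E)\,(v_i-v_j)^2 .
\end{equation}
We define the \emph{smoothness} constant $\sL$, the \emph{differential consistency} constant $\sC$ and the \emph{substitution} constant $\sK$ as the least numbers such that
\[
\la v,\nabla^2E\,v\ra\le \sL\|v\|_\infty^2,\qquad
\partial_{ii}E\le \sC\,p_i,\qquad
-\partial_{ij}E\le \sK\,q_iq_j\quad(i\ne j).
\]
The first two are the constants used by \citet{MM}. The third equals one for the MNL.

\subsection{A transfer formula}

Fix $u$ and an arm $i$. We call $q_a=q_a(u)$ the \emph{weight} of arm $a$, and we put
\[
Y_a=q_i\,e^{\epsilon_i-\epsilon_a},\qquad a\ne i.
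\]
Arm $i$ beats arm $a$ exactly when $Y_a>q_a$. For independent standard Gumbel errors, the variable $e^{-\epsilon_i}/q_i$ has density $q_ie^{-q_iz}$. Given that it equals $z$, the $Y_a$ are independent exponential variables of rate $z$. We write $\E_z$ for expectation under this product law.

A function of $Y$ has \emph{degree $d$} if it is a finite sum of terms, each depending on at most $d$ coordinates. If $F$ has degree $k-1$, each term depends only on the differences among $k$ errors. So every $k$-locally logit model satisfies
\begin{equation}\label{eq:transfer}
\E F(Y)=q_i\int_0^\infty e^{-q_iz}\,\E_zF\,dz,
\end{equation}
provided that each term is integrable. Below, the terms are bounded or their integrability follows from the stated second moments.

\begin{lem}\label{lem:basic}
Every $3$-locally logit model satisfies:
\begin{itemize}
\item[(i)] $E(0)\le1+\ln n$;
\item[(ii)] $\frac29\,q_i\le p_i\le\sK\,q_i$;
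\item[(iii)] $\sK E_0-E$ is convex, $\sL\le\sK$, and $\sL\le2\sC\le9\sK$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The differences are logistic, so
\[
E(0)=\E\max_a(\epsilon_a-\epsilon_1)\le\ln n+\sum_{a\ne1}\E(\epsilon_a-\epsilon_1-\ln n)^+\le\ln n+n\ln(1+1/n).
\]

(ii) Fix $b\ne i$. The indicator that $i$ wins is at least
\[
\one\{Y_b>2\}\Big(1-\sum_{a\ne i,b}\one\{Y_a\le q_a\}\Big).
\]
By \eqref{eq:transfer}, $p_i\ge q_i\int_0^\infty e^{-(2+q_i)z}(1-z)\,dz\ge\frac29q_i$. Next, $\partial_ip_i\le\sK q_i(1-q_i)=\sK\,\partial_iq_i$. Integration from $u_i=-\infty$ gives the upper bound.

(iii) Formula \eqref{eq:lap} gives $\nabla^2E\preceq\sK\nabla^2E_0$, and $E_0$ has smoothness constant at most one. It also gives $\la v,\nabla^2E\,v\ra\le2\|v\|_\infty^2\sum_i\partial_{ii}E$, so $\sL\le2\sC$. Finally, $\partial_{ii}E\le\sK q_i\le\frac92\sK p_i$.
\end{proof}

\section{From Small Menus to Large Menus}\label{s3}

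\subsection{Two quadratic statistics}

A \emph{block} is a set $S$ of arms other than $i$, with weights at most $1/100$ and with $1/4\le q(S)\le1$. Let $\cN_S$ be the event that $Y_a>q_a$ for all $a\in S$. The block is \emph{high at $\kappa$} if its arms with $Y_a>\kappa$ have total weight at least $1/8$. It is \emph{low at $\kappa$} if its arms with $Y_a\le\kappa$ have total weight at least $1/8$. At least one of the two always holds.

We construct statistics that are large on $\cN_S$ but have a small second moment at every rate. Write $\|\cdot\|$ for the $L^2$ norm under $\E_z$. For kernels $h_{ab}(Y_a,Y_b)$ of mean zero, put $h_{ab}^{1}=\E_z[h_{ab}\mid Y_a]$ and $h_{ab}^{2}=\E_z[h_{ab}\mid Y_b]$. The orthogonal decomposition of \citet{Hoeffding} gives
\begin{equation}\label{eq:var}
\Big\|\sum_{a\ne b}h_{ab}\Big\|^2\le
2\sum_a\Big(\sum_b\|h^1_{ab}\|\Big)^2+2\sum_b\Big(\sum_a\|h^2_{ab}\|\Big)^2+2\sum_{a\ne b}\|h_{ab}\|^2 .
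\end{equation}

\begin{lem}\label{lem:A}
For every block $S$ and every $\kappa\ge0$ there is a function $A_{S,\kappa}$ of $(Y_a)_{a\in S}$, of degree $2$, such that $A_{S,\kappa}\ge1$ whenever $\cN_S$ holds and $S$ is high at $\kappa$, and
\[
\E_zA_{S,\kappa}^2\le Ce^{-\kappa z/2}/z\qquad\text{for all }z>0.
\]
\end{lem}

\begin{proof}
Put $\kappa_b=\max\{\kappa,q_b\}$ and $A_{S,\kappa}=40\sum_{a\ne b}h_{ab}$, where $a,b\in S$ and
\[
h_{ab}=q_aq_b\Big(\one\{Y_b>\kappa_b\}-\one\{Y_a\le q_a\}\big\lceil (Y_b-\kappa_b)^+/q_a\big\rceil\Big).
\]
If $\cN_S$ holds and $S$ is high at $\kappa$, then
\[
\sum_{a\ne b}h_{ab}=\sum_bq_b\one\{Y_b>\kappa\}\big(q(S)-q_b\big)\ge\tfrac18\big(\tfrac14-\tfrac1{100}\big)\ge\tfrac1{40}.
\]

Given $Y_b>\kappa_b$, the ceiling is geometric with parameter $\pi=1-e^{-zq_a}$. Its first two moments are $1/\pi$ and $(2-\pi)/\pi^2$. Thus $h_{ab}$ has mean zero. Using $(1-\pi)/\pi\le1/(zq_a)$, we obtain
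\[
\|h^1_{ab}\|^2\le\|h_{ab}\|^2=2q_a^2q_b^2e^{-z\kappa_b}\frac{1-\pi}{\pi}\le\frac{2q_aq_b^2e^{-z\kappa}}{z},
\qquad
\|h^2_{ab}\|^2\le q_a^2q_b^2e^{-z\kappa_b}.
\]
Since $q_be^{-z\kappa_b}\le q_be^{-zq_b/2}e^{-z\kappa/2}\le e^{-z\kappa/2}/z$, the claim follows from \eqref{eq:var}.
\end{proof}

At the rate $z=1/\kappa$ this second moment has order $\kappa$. A product of two such statistics would lose a constant at each dyadic scale, and hence a logarithm in total. The next statistic gains a factor that is summable over the scales. Put $\kappa_*=2560^{-5/3}$.

\begin{lem}\label{lem:B}
Let $S$ be a block with weights at most $\theta$, let $\theta\le\kappa\le\kappa_*$, and put $\beta=\max\{\kappa,\theta/\kappa\}$. There is a bounded function $B_{S,\kappa}$ of $(Y_a)_{a\in S}$, of degree $2$, such that $B_{S,\kappa}\ge1$ whenever $\cN_S$ holds and $S$ is low at $\kappa$, and
\[
\E_zB_{S,\kappa}^2\le C\beta^{1/5}\kappa\,(1+\kappa z)^5\qquad\text{for all }z>0.
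\]
\end{lem}

\begin{proof}
Let $\ell=\lfloor\beta^{-1/5}\rfloor\ge1$. Then $\ell\theta\le\kappa$ and $2560\,\ell^2\kappa\le1$. Let $N$ be the number of $a\in S$ with $Y_a\le\ell q_a$. We use one statistic for small $N$ and another for large $N$.

\emph{Step 1.} Put $H_a=\lceil\kappa/(\ell q_a)\rceil$, so that $q_aH_a\le2\kappa/\ell$. Let $B'=\sum_{a\ne b}h_{ab}$ with
\[
h_{ab}=q_aq_b\Big(\one\{Y_b\le H_a\ell q_a\}-\one\{Y_a\le\ell q_a\}\min\big\{\lceil Y_b/(\ell q_a)\rceil,H_a\big\}\Big).
\]
Both terms in the bracket have mean $1-e^{-zH_a\ell q_a}$, so $h_{ab}$ has mean zero. If $S$ is low at $\kappa$, then
\begin{equation}\label{eq:B1}
B'\ge\tfrac1{40}-2\kappa N/\ell .
\end{equation}
The bound $|h_{ab}|\le q_b\big(q_a+(2\kappa/\ell)\one\{Y_a\le\ell q_a\}\big)$ gives
\[
\|h^1_{ab}\|\le\|h_{ab}\|\le q_b\big(q_a+2\kappa\sqrt{zq_a/\ell}\big),\qquad
\|h^2_{ab}\|\le q_aq_b(1+2\kappa z).
\]
By \eqref{eq:var},
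\[
\|B'\|^2\le C\big(\theta(1+\kappa z)^2+\kappa^2z/\ell\big)\le C\beta^{1/5}\kappa(1+\kappa z)^2.
\]

\emph{Step 2.} Let $\psi_a=\one_{(0,q_a/2]}-\one_{(q_a/2,q_a]}$. For $t\ge0$,
\begin{equation}\label{eq:psi}
\E_z\psi_a(Y_a-t)=e^{-zt}(1-e^{-zq_a/2})^2\le(zq_a)^2,\qquad \|\psi_a(Y_a-t)\|^2\le zq_a .
\end{equation}
Define $B''=\sum_{r=0}^{2\ell-2}\sum_{a\ne b}g_{rab}$, where
\[
g_{rab}=\psi_a\big(Y_a-\tfrac r2q_a\big)\psi_b\big(Y_b-\tfrac r2q_b\big)-\psi_a(Y_a)\,\psi_b\big(Y_b-\tfrac r2(q_a+q_b)\big).
\]
The two products have the same total shift, so $g_{rab}$ has mean zero by \eqref{eq:psi}. Moreover,
\[
\|g^1_{rab}\|\le2\sqrt{zq_a}\,(zq_b)^2,\quad \|g^2_{rab}\|\le2\sqrt{zq_b}\,(zq_a)^2,\quad \|g_{rab}\|\le2z\sqrt{q_aq_b}.
\]
Applying \eqref{eq:var} for each $r$ yields $\|B''\|^2\le C\ell^2(z^5\theta^2+z^2)$.

Let $N_r$ count the arms of $S$ with $rq_a/2<Y_a\le(r+1)q_a/2$. On $\cN_S$ we have $N_0=0$ and $\psi_a(Y_a)=0$ for all $a$. Some $N_r$ with $r<2\ell$ is at least $N/(2\ell)$. So, by Cauchy--Schwarz,
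\begin{equation}\label{eq:B2}
B''=\sum_{r=0}^{2\ell-2}\big[(N_r-N_{r+1})^2-N_r-N_{r+1}\big]\ge\frac{N^2}{8\ell^3}-2N\qquad\text{on }\cN_S .
\end{equation}

\emph{Step 3.} Put $\lambda=2560\,\ell\kappa^2\le\kappa/\ell$ and $B_{S,\kappa}=80(B'+\lambda B'')$. With $x=\kappa N/\ell$, inequalities \eqref{eq:B1} and \eqref{eq:B2} give
\[
B'+\lambda B''\ge\tfrac1{40}-4x+320x^2\ge\tfrac1{80}.
\]
Finally,
\[
\lambda^2\|B''\|^2\le C\ell^4\kappa\big((\kappa z)^5(\theta/\kappa)^2+\kappa(\kappa z)^2\big)\le C\beta^{1/5}\kappa(1+\kappa z)^5. \qedhere
\]
\end{proof}

\subsection{Smoothness and differential consistency}\label{ss:K}

\begin{thm}\label{thm:upper}
Every $k$-locally logit model satisfies $\sK\le Cn^{\rho_k}$, with $\rho_k$ as in \eqref{eq:table}. The same bound holds for $\sL$ and $\sC$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:basic} it suffices to bound $\sK$. Fix $u$ and $i\ne j$. Let $\cN$ be the event that $Y_a>q_a$ for all $a\ne i,j$. A \emph{certificate} is a function $F\ge\one_{\cN}$ of $(Y_a)_{a\ne i,j}$ of degree $k-2$. For $\gamma>0$,
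\[
p_i(u)-p_i(u+\gamma e_j)=\P(\cN,\ q_j<Y_j\le e^\gamma q_j)\le\E\big[F\,\one\{q_j<Y_j\le e^\gamma q_j\}\big].
\]
Under $\E_z$, the last indicator has mean at most $(e^\gamma-1)zq_je^{-q_jz}$. We apply \eqref{eq:transfer}, divide by $\gamma$ and let $\gamma\to0$ to get
\begin{equation}\label{eq:cost}
-\partial_{ij}E(u)\le q_iq_j\,I(F),\qquad I(F)=\int_0^\infty ze^{-(q_i+q_j)z}\,\E_zF\,dz .
\end{equation}
It remains to find certificates with $I(F)\le Cn^{\rho_k}$ for $k=3,6,8,10$.

\smallskip
\emph{The case $k=3$.} Let $a$ be an arm of maximal weight $q_{\max}\ge1/n$. Take $F=1$ if $a\in\{i,j\}$, and $F=\one\{Y_a>q_a\}$ otherwise. Then
\begin{equation}\label{eq:trivial}
I(F)\le q_{\max}^{-2}\le n^2.
\end{equation}
In the other cases we may therefore assume $q_{\max}\le\kappa_*<1/100$. From now on ``arm'' means an arm other than $i$ and $j$. These arms have total weight at least $0.98$.

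\smallskip
\emph{The case $k=6$.} The arms of weight at least $\kappa=1/(2n)$ form a block $S$, which is high at $\kappa$ on $\cN$. By Lemma~\ref{lem:A}, $F=A_{S,\kappa}^2$ is a certificate with $I(F)\le Cn$.

\smallskip
\emph{The case $k=10$.} Sort the arms by decreasing weight and cut the list into three blocks $S_0,S_1,S_2$. Let $\theta$ be the least weight in $S_0$. Put $\kappa_r=2^r\theta$ for $0\le r\le\bar r$, where $\kappa_*/2<\kappa_{\bar r}\le\kappa_*$. Define
\[
F=8\sum_{a\in S_1}q_a\one\{Y_a>\kappa_{\bar r}\}
+\sum_{r=0}^{\bar r}\ \sum_{g\in\{1,2\}}\ \sum_{g'\in\{0,1,2\}\setminus\{g\}}A^2_{S_{g'},\kappa_r/2}\,B^2_{S_g,\kappa_r}.
\]
This function is nonnegative and has degree $8$.

Suppose that $\cN$ holds. If $S_1$ is not low at $\kappa_{\bar r}$, the first term is at least one. Otherwise, let $r$ be the least index at which some $S_g$ with $g\in\{1,2\}$ is low. If $r=0$, then $S_0$ is high at $\kappa_0/2$, because $Y_a>q_a\ge\theta$ on $S_0$. If $r>0$, then $S_{3-g}$ is high at $\kappa_r/2$ by minimality. In both cases one of the products is at least one. Hence $F$ is a certificate.

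Distinct blocks are independent under $\E_z$. Lemmas~\ref{lem:A} and~\ref{lem:B} therefore give
\[
I(F)\le\frac{8}{\kappa_{\bar r}^2}+C\sum_{r=0}^{\bar r}\big(\kappa_r^{1/5}+2^{-r/5}\big)\int_0^\infty\kappa_re^{-\kappa_rz/4}(1+\kappa_rz)^5\,dz\le C .
\]

\smallskip
\emph{The case $k=8$.} Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the weights of the arms. Some $M$ satisfies $Mq_{(M)}\ge\frac17(M/n)^{1/6}$, since otherwise the weights would sum to at most $6/7$. If $M\le2$, then \eqref{eq:trivial} gives the claim. Otherwise, put $m=\lfloor M/3\rfloor$ and $\theta=q_{(M)}/2$, so that $m\theta\ge c(m/n)^{1/6}$. Among the $M$ heaviest arms choose three disjoint groups of size $m$, indexed by $g=0,1,2$.

Set $G_a=\lceil Y_a/\theta\rceil$, $s=z\theta$, $w=e^{-s}$ and $\pi=1-w$. Under $\E_z$, the event $G_a>r$ has probability $w^r$. On $\cN$, all arms in the groups have $G_a\ge3$. It suffices to find a certificate with
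\begin{equation}\label{eq:goal8}
\int_0^\infty s\,\E_{s/\theta}F\,ds\le Cm^{-5/3},
\end{equation}
because then $I(F)\le Cm^{1/3}(m\theta)^{-2}\le Cn^{1/3}$.

A power series $\varphi=\sum_{r\ge0}c_rw^r$ has the unbiased estimator $\sum_{r<G}c_r$. Let $[\varphi]_g$ be the average of this estimator over group $g$. Put $H=\lfloor m^{1/3}\rfloor$ and
\[
\varphi_0=\pi,\qquad\varphi_1=1,\qquad\varphi_2=\frac{1-w^H}{\pi},\qquad
\Delta=\det\big([\varphi_g\varphi_{g'}]_g\big)_{g,g'=0}^2 .
\]
The estimators of $\varphi_0^2$, $\varphi_0\varphi_1$, $\varphi_0\varphi_2$, $\varphi_1^2$ and $\varphi_1\varphi_2$ are, in this order,
\[
\one\{G=1\}-\one\{G=2\},\quad\one\{G=1\},\quad\one\{G\le H\},\quad1,\quad\min\{G,H\}.
\]
The estimator of $\varphi_2^2$ lies between $0$ and $\min\{G,H\}^2$. In particular,
\begin{equation}\label{eq:Delta}
|\Delta|=[1-w^H]_0\,[1-w^H]_2\qquad\text{on }\cN .
\end{equation}

Write the entries of the matrix as $\varphi_g\varphi_{g'}(1+\delta_{gg'})$. Then
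\[
\E_z\delta_{gg'}^2\le\frac{Cw}{m\,\pi^{\alpha_{gg'}}},\qquad
(\alpha_{gg'})=\begin{pmatrix}3&1&1\\1&0&0\\1&0&0\end{pmatrix}.
\]
For $w\ge1/2$, this follows from the second moments of the estimators and from $\E_z\min\{G,H\}^4\le C\min\{1/\pi,H\}^4\le C\varphi_2^4$. For $w<1/2$, each $\varphi_g$ is at least $1/2$, and each estimator has variance at most $C\,\E_z[G^4\one\{G>1\}]\le Cw$.

Expand $\det(1+\delta_{gg'})$ by rows. Terms with two constant rows vanish. What remains are products of two or three $\delta$'s from distinct rows and columns. The rows are independent, and the exponents $\alpha_{gg'}$ in any such product sum to at most $3$. Hence
\begin{equation}\label{eq:Delta2}
\E_z\Delta^2\le\frac{Cw\,(1-w^H)^4}{m^2\pi^3},\qquad\text{and so}\qquad
\int_0^\infty s\,\E_{s/\theta}\Delta^2\,ds\le\frac{CH}{m^2}.
\end{equation}

We need a second statistic for the case in which many $G_a$ exceed $H$. Let $\chi=w^H-w^m$. For $\{g,g',g''\}=\{0,1,2\}$ put
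\[
Q_g=[\chi]_g-\big([\pi]_{g'}+[\pi]_{g''}\big)[\chi/\pi]_g+[\pi]_{g'}[\pi]_{g''}[\chi/\pi^2]_g .
\]
On $\cN$ we have $Q_g=[\chi]_g$. With $G'=(G-H)^+$, the estimators of $\chi$, $\chi/\pi$ and $\chi/\pi^2$ are nonnegative and at most $\one\{1\le G'\le m\}$, $\min\{G',m\}$ and $G'\min\{G',m\}$, respectively. Write $\pi^r[\chi/\pi^r]_g=\chi+\zeta_r$ for $r=0,1,2$. By memorylessness,
\[
\E_z\zeta_r^2\le C\bar\chi/m,\qquad\text{where }\bar\chi=w^H\min\{1,m\pi\}\ge\chi .
\]
Also write $[\pi]_{g'}=\pi(1+\delta')$ and $[\pi]_{g''}=\pi(1+\delta'')$. Both $\delta'$ and $\delta''$ have second moment at most $1/(m\pi)$, and
\[
Q_g=\chi\delta'\delta''+\zeta_0-(2+\delta'+\delta'')\zeta_1+(1+\delta')(1+\delta'')\zeta_2 .
\]
Independence of the groups gives $\E_zQ_g^2\le C\bar\chi\big((m\pi)^{-2}+m^{-1}\big)$. Therefore
\begin{equation}\label{eq:Q}
\int_0^\infty s\,\E_{s/\theta}Q_g^2\,ds\le C\Big(\frac{1+\ln m}{m^2}+\frac1{mH^2}\Big).
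\end{equation}

Now take
\[
F=16\Delta^2+\sum_{g=0}^2\big(16Q_g^2+4[w^m]_g\big),
\]
which is nonnegative and has degree $6$. Suppose that $\cN$ holds. If $[w^H]_g\le1/2$ for all $g$, then $|\Delta|\ge1/4$ by \eqref{eq:Delta}. Otherwise $[\chi]_g\ge1/4$ or $[w^m]_g\ge1/4$ for some $g$. So $F$ is a certificate. Finally, \eqref{eq:goal8} follows from \eqref{eq:Delta2}, \eqref{eq:Q} and $\int_0^\infty se^{-ms}ds=m^{-2}$.
\end{proof}

\subsection{Choice probabilities}

A locally logit model remains locally logit when restricted to a menu. The following result therefore applies to every menu.

\begin{thm}\label{thm:shares}
If $k\ge10$, every $k$-locally logit model satisfies
\[
|p_i(u)-q_i(u)|\le Ce^{-ck}q_i(u)\qquad\text{for all }u\text{ and }i.
\]
\end{thm}

\begin{proof}
For bounded $k$ this follows from Lemma~\ref{lem:basic}(ii) and Theorem~\ref{thm:upper}. So let $k$ be large, let $n>k$, and put $r=\lfloor(k-1)/2\rfloor$. Let $S$ consist of the $r$ heaviest arms other than $i$, and let $S'$ consist of the remaining arms other than $i$. Put $Z=\one\{\sum_{a\in S}Y_a\ge8\}$. Then $\E_zZ=\P(\Gamma\ge8z)$, where $\Gamma$ is a standard gamma variable of shape $r$.

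Truncating inclusion--exclusion at orders $r-1$ and $r$ gives functions $\Psi^-\le\one_{\cN_{S'}}\le\Psi^+$ of degree $r$ with $\E_z(\Psi^+-\Psi^-)\le z^r/r!$. Let $\Phi\ge\one_{\cN_{S'}}$ be any function of $(Y_a)_{a\in S'}$ of degree $r$. The indicator that $i$ wins lies between
\[
\one_{\cN_S}Z\Psi^-\qquad\text{and}\qquad\one_{\cN_S}\big(Z\Psi^++(1-Z)\Phi\big).
\]
Both functions have degree $k-1$, so both $p_i$ and $q_i$ lie between their expectations. By \eqref{eq:transfer} and memorylessness,
\[
\frac{|p_i-q_i|}{q_i}\le\int_0^\infty\frac{z^r}{r!}\,\P(\Gamma\ge8z)\,dz+\int_0^\infty e^{-(q_i+q(S))z}\,\P(\Gamma<8z)\,\E_z\Phi\,dz .
\]
The first integral equals $8^{-r-1}\binom{2r}{r+1}\le2^{-r}$. If $q(S')\le1/2$, take $\Phi=1$. The second integral is then at most $2\,\E e^{-\Gamma/16}=2(16/17)^r$.

Otherwise, let $t=\lfloor c_0r\rfloor$, where $c_0\le1/400$ is a small constant. The weights in $S'$ are at most $1/r$, so $S'$ contains $t$ disjoint sets of weight at least $1/(4t)$ each. In each set, divide the weights and the variables $Y_a$ by the weight of the set. This produces a block, to which we apply Lemma~\ref{lem:A} with $\kappa=0$. Let $\Phi$ be the product of the $t$ squared statistics. It has degree $4t\le r$, and $\E_z\Phi\le(Ct/z)^t$. The second integral is at most
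\[
(Ct)^t\,\E(\Gamma/8)^{1-t}\le(Ct)^t(16/r)^{t-1}\le r\,(16Cc_0)^t .
\]
This is exponentially small in $k$ when $c_0$ is small enough.
\end{proof}

\section{Unstable Locally Logit Models}\label{s4}

We now construct models whose two largest errors are close unusually often. The exponent $1/3$ has the following informal explanation. A signed combination of two exponential densities can vanish linearly at the origin. Marginals of order seven allow all coordinates to follow this law with probability about $1/n$. Deleting its mass on $[0,y]$ is statistically negligible when $ny^3\le1$. A near tie below $y$ can then decide the choice, and there are about $(ny)^2$ candidate pairs. The resulting gain is $(ny)^2/n=n^{1/3}$.

\subsection{Matching marginals}

Fix a triple $(d,h,J)$ of one of the forms
\begin{equation}\label{eq:triples}
(3,0,J),\qquad(5,2,J),\qquad(7,2,2),
\end{equation}
where $J\ge2$ is arbitrary in the first two. Let $n$ be large, and put $m=n-2$ and $R=\ln(2n)$. In this subsection, measures on $[0,R]$ and $[0,R]^m$ have bounded densities and are identified with them. We write $\mu\succeq\nu$ if $\mu-\nu$ has the same $d$-dimensional marginals as some nonnegative measure of this kind. This relation is transitive and is preserved by nonnegative linear combinations.

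We use the standard duality for truncated moment problems. \emph{Let $\Omega$ be a compact subset of a Euclidean space. If a linear functional on polynomials of degree at most $d$ is nonnegative on those that are nonnegative on $\Omega$, then it is a finite nonnegative combination of evaluations at points of $\Omega$.} Indeed, the evaluations form a compact set of functionals that take the value one at the constant $1$. They generate a closed convex cone, and the separation theorem applies.

\begin{lem}\label{lem:bin}
Let $U_0,U_1$ be probability densities, and put $U_\tau=(1-\tau)U_0+\tau U_1$. If $\tau\le1/2$, $m\tau$ is sufficiently large, and $|\tau'-\tau|\le\sqrt{\tau/m}$, then $CU_\tau^{\otimes m}\succeq U_{\tau'}^{\otimes m}$.
\end{lem}

\begin{proof}
Let $N$ be binomial with parameters $(m,\tau)$, and let $Z$ be its standardization. For a polynomial $f$ of degree at most $d$, all coefficients of $f$ are bounded in absolute value by $C\,\E|f(Z)|$. Otherwise, the central limit theorem and compactness would give a nonzero polynomial that vanishes almost surely at a Gaussian variable. When the parameter is changed to $\tau'$, the same variable $Z$ has bounded moments up to order $d$. Hence $\E_{\tau'}f\le C\,\E_\tau f$ for every polynomial in $N$ of degree at most $d$ that is nonnegative on $\{0,\dots,m\}$.

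By duality, $C\,\mathrm{Bin}(m,\tau)-\mathrm{Bin}(m,\tau')$ has the same moments up to order $d$ as a nonnegative measure on $\{0,\dots,m\}$. Given $N$, draw a uniformly chosen set of $N$ coordinates from $U_1$ and the others from $U_0$. The $d$-dimensional marginals of this law are polynomials in $N$ of degree at most $d$. Mixing over $N$ proves the claim.
\end{proof}

For $c_0\in(0,1)$, let $\Omega=\{t\in\R^J:\sum_at_a=1,\ t_a\ge-c_0\}$. Fix a norm $\|\cdot\|$ on the polynomials of degree at most $d$ on the hyperplane $\sum_at_a=1$. Fix also a finite subset $\mathcal V$ of the unit ball of $\{v:\sum_av_a=0\}$ on which no nonzero polynomial of degree at most $d$ on that subspace vanishes identically.

\begin{lem}\label{lem:poly}
Let $f$ have degree at most $d$ and be nonnegative on $\Omega$. For $0<\delta\le c_0$,
\[
\|f\|\le C\delta^{-h}\sum_{a=1}^J\sum_{v\in\mathcal V}f(e_a+\delta v),
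\]
where $C$ may also depend on $c_0$.
\end{lem}

\begin{proof}
By equivalence of norms, the right side controls all derivatives of $f$ of order at most $h$ at the vertices $e_a$. If the claim failed, compactness would give a nonzero $f\ge0$ on $\Omega$ for which all these derivatives vanish. The vertices are interior points of $\Omega$, and $h+1$ is odd. So the derivatives of order $h+1$ vanish as well.

For the triple $(7,2,2)$, $f$ is a univariate polynomial of degree at most seven with two zeros of multiplicity four. This is impossible.

For the other triples, $d=h+3$. Write $f$ as a homogeneous form of degree $d$ in $t_1,\dots,t_J$. Vanishing to order $h+2$ at $e_a$ means that every monomial has degree at most one in $t_a$. Choose a monomial with nonzero coefficient and set all other variables to zero. Then $f$ reduces to a multiple of a product of distinct variables. This product takes both signs on $\Omega$, a contradiction.
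\end{proof}

For $a=1,\dots,J$, let $s_a=1+(a-1)/R$. Let $P_a$ be the exponential density of rate $s_a$ conditioned on $[0,R]$.

\begin{prop}\label{prop:hole}
There are numbers $y=cm^{-1/(2J-1)}$ and $\Lambda\le Cm^{h/2}R^{d(J-1)}$, and a probability density $V$ that vanishes on $[0,y]$, such that
\[
\Lambda\sum_{a=1}^JP_a^{\otimes m}\succeq V^{\otimes m}.
\]
\end{prop}

\begin{proof}
Let $W$ be the probability density on $[0,R]$ proportional to
\[
e^{-x}\big(R(1-e^{-x/R})\big)^{J-1}.
\]
It lies within constant factors of $x^{J-1}e^{-x}$. Expanding the power gives $W=\sum_ab_aP_a$ with $\sum_ab_a=1$ and $|b_a|\le CR^{J-1}$. Let $\omega\le Cy^J$ be the mass of $W$ on $[0,y]$, and let $U$ be $W$ conditioned on $[0,y]$. Define
\[
V=\frac{W-\omega U}{1-\omega},\qquad P_a'=\frac{P_a-\omega U}{1-\omega},\qquad P(t)=\sum_at_aP_a' .
\]
Then $P(b)=V$.

Since $U\le C/y$, we have $P_a\ge\tau U$, where $\tau$ is a fixed constant multiple of $y$. Both $P_a$ and $P'_a$ are thus mixtures of $(P_a-\tau U)/(1-\tau)$ and $U$. The weights on $U$ are $\tau$ and $(\tau-\omega)/(1-\omega)$, which differ by at most $\omega$. If the constant in $y$ is small, then $\omega\le\sqrt{\tau/m}\le\tau/2$. Also $m\tau\to\infty$. Lemma~\ref{lem:bin} gives
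\begin{equation}\label{eq:step1}
CP_a^{\otimes m}\succeq(P_a')^{\otimes m}.
\end{equation}

The ratios between the densities $P_a$ are bounded by a constant, and $P_a/2\le P'_a\le2P_a$. So, for a small constant $c_0$, $P(t)$ is a probability density for all $t\in\Omega$. Let $\delta$ be a small constant multiple of $m^{-1/2}$. For $v\in\mathcal V$ we can write $P(e_a+\delta v)=(1+\zeta)P'_a$ with $|\zeta|\le m^{-1/2}$. Apply Lemma~\ref{lem:bin} to the two densities $(1\mp\sqrt m\,\zeta)P_a'$, with mixing weights $\frac12$ and $\frac12+\frac1{2\sqrt m}$. Together with \eqref{eq:step1}, this yields
\begin{equation}\label{eq:step2}
CP_a^{\otimes m}\succeq P(e_a+\delta v)^{\otimes m}.
\end{equation}

Finally, $|f(b)|\le CR^{d(J-1)}\|f\|$ for polynomials of degree at most $d$. By Lemma~\ref{lem:poly}, the functional
\[
f\mapsto Cm^{h/2}R^{d(J-1)}\sum_{a,v}f(e_a+\delta v)-f(b)
\]
is nonnegative whenever $f\ge0$ on $\Omega$. By duality, it is a nonnegative combination of evaluations on $\Omega$. The marginal $P(t)^{\otimes d}$ is a polynomial of degree $d$ in $t$. Therefore
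\[
Cm^{h/2}R^{d(J-1)}\sum_{a,v}P(e_a+\delta v)^{\otimes m}\succeq V^{\otimes m},
\]
and \eqref{eq:step2} completes the proof.
\end{proof}

\subsection{Planting near ties}

Let $\mathrm{gap}(\epsilon)$ be the difference between the two largest coordinates of $\epsilon$.

\begin{thm}\label{thm:lower}
Let $3\le k\le9$ and $\delta>0$. For all sufficiently large $n$, there are a $k$-locally logit model and a number $\gamma_0>0$ such that:
\begin{itemize}
\item[(i)] its density is at least half the density of a model that is logit on all menus;
\item[(ii)] $\P(\mathrm{gap}(\epsilon)\le\gamma)\ge n^{\rho_k-\delta}\gamma$ for all $0<\gamma\le\gamma_0$.
\end{itemize}
For $k=8,9$, the factor $n^{\rho_k-\delta}$ can be replaced by $cn^{1/3}/(\ln n)^7$.
\end{thm}

\begin{proof}
It suffices to treat $k=d+2$ for the triples in \eqref{eq:triples}. We construct the density of $x=(e^{-\epsilon_1},\dots,e^{-\epsilon_n})$, starting from
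\[
\varrho_0(x)=\frac1J\sum_{a=1}^J\prod_{l=1}^ns_ae^{-s_ax_l},\qquad x\in(0,\infty)^n .
\]
This corresponds to independent Gumbel errors plus a common shock, so it is logit on all menus. Put $\Sigma=\sum_aP_a^{\otimes m}$. Since $(1-e^{-R})^m\ge1/2$, there is a constant $c_1>0$ with
\begin{equation}\label{eq:dom}
\varrho_0(x)\ge12c_1\,\Sigma(x_{-ij})\qquad\text{whenever }x\in[0,R]^n\text{ and }x_i,x_j\le y .
\end{equation}
By Proposition~\ref{prop:hole}, there is a bounded function $\phi$ on $[0,R]^m$ whose $d$-dimensional marginals vanish and which satisfies
\begin{equation}\label{eq:phi}
\phi\ge V^{\otimes m}/\Lambda-\Sigma .
\end{equation}

Divide $(y/2,y]$ into $M$ equal cells. We let $M\to\infty$ with $n$ fixed. Write $x_i\sim x_j$ if the two coordinates lie in the same cell. Let $\mathcal D\subseteq[0,R]^m$ be the set on which no two coordinates share a cell.

The marginals of $\phi\one_{\mathcal D}$ of order at most $d$ tend to zero uniformly. Indeed, such a marginal is zero where two retained coordinates share a cell. Elsewhere it differs from the marginal of $\phi$ by an integral over a set of measure $O(1/M)$. Let $\phi_M$ be $\phi\one_{\mathcal D}$ minus its orthogonal projection, in $L^2([0,R]^m)$, onto the functions of degree $d$. This projection is a fixed linear combination of those marginals. So the $d$-dimensional marginals of $\phi_M$ vanish, and $\phi_M-\phi\one_{\mathcal D}\to0$ uniformly.

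Extend $\phi_M$ by zero outside the cube, and define
\[
\varrho(x)=\varrho_0(x)+c_1\sum_{i<j}\Big(\one\{x_i\sim x_j\}-\tfrac1M\one\{x_i,x_j\in(y/2,y]\}\Big)\phi_M(x_{-ij}).
\]
The bracket integrates to zero in each of its variables. A set of $d+2$ coordinates that contains $i$ and $j$ contains only $d$ others. Hence $\varrho$ and $\varrho_0$ have the same marginals of order $k=d+2$.

We next check positivity. Up to a uniform $o(1)$ on $[0,R]^n$, the term of the pair $\{i,j\}$ is $\one\{x_i\sim x_j\}(\phi\one_{\mathcal D})(x_{-ij})$. If one of these expressions is nonzero, then one cell holds two or three coordinates and every other cell holds at most one. So at most three of them are nonzero at any $x$. Moreover, $\varrho_0$ is bounded away from zero on the cube. For large $M$, \eqref{eq:dom} and \eqref{eq:phi} therefore give
\begin{equation}\label{eq:planted}
\varrho(x)\ge\frac12\varrho_0(x)+\frac{c_1}{\Lambda}\sum_{i<j}\one\{x_i\sim x_j\}\,V^{\otimes m}(x_{-ij}).
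\end{equation}
Thus $\varrho$ is a probability density of full support. Let $\epsilon_l=-\ln x_l$, recentered by the common mean. This model is $k$-locally logit and satisfies (i).

The second term in \eqref{eq:planted} has mass $\frac{c_1}{\Lambda}\binom n2\frac{y^2}{4M}$. Under it, the two smallest coordinates are independent uniform points of one cell. For $\gamma\le\gamma_0=1/M$, they are within $\gamma y/2$ of each other with probability at least $\gamma M$. In that case $\mathrm{gap}(\epsilon)\le\gamma$. Hence
\[
\P(\mathrm{gap}(\epsilon)\le\gamma)\ge\frac{cn^2y^2}{\Lambda}\,\gamma\ge c\,\frac{n^{2-h/2-2/(2J-1)}}{(\ln n)^{d(J-1)}}\,\gamma .
\]
The triple $(7,2,2)$ gives the exponent $1/3$. As $J$ grows, the other two triples give exponents tending to $2$ and to $1$.
\end{proof}

\begin{cor}\label{cor:exact}
Fix $k\ge3$. The supremum of each of $\sL$, $\sC$ and $\sK$ over the $k$-locally logit models on $n$ alternatives is $n^{\rho_k+o(1)}$. It is bounded in $n$ if and only if $k\ge10$.
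\end{cor}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}^n$. When the utilities move from $0$ to $\gamma\xi$, the sign of the winning arm cannot decrease. It increases by two if $\mathrm{gap}(\epsilon)\le\gamma$, the largest error has sign $-1$, and the second largest has sign $+1$. So, for every $\gamma>0$, some $\xi$ satisfies
\begin{equation}\label{eq:signs}
\la p(\gamma\xi)-p(0),\xi\ra\ge\tfrac12\,\P(\mathrm{gap}(\epsilon)\le\gamma).
\end{equation}
The left side is at most $\sL\gamma$. The model of Theorem~\ref{thm:lower} thus has $\sL\ge n^{\rho_k-\delta}/2$. Lemma~\ref{lem:basic}(iii) and Theorem~\ref{thm:upper} give the rest.
\end{proof}

\section{Locally Logit Experts and Bandit Algorithms}\label{s5}

We apply these results to Algorithms~1 and~2 of \citet{MM}. Fix a scale $\eta>0$ and a sequence of reward vectors $u^1,\dots,u^T$, and put $U^t=u^1+\dots+u^t$. If the learner uses the distributions $x^1,\dots,x^T$, its regret is
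\[
R_T=\max_iU_i^T-\E\sum_{t=1}^T\la x^t,u^t\ra .
\]
In the experts setting, $u^t\in[-1,1]^n$ and $x^t=p(U^{t-1}/\eta)$. In the MAB setting, $u^t\in[-1,0]^n$ and $x^t=p(\hat U^{t-1}/\eta)$. Here $\hat U^0=0$. After sampling arm $i$ from $x^t$, the learner adds $\hat u^t=(u_i^t/x_i^t)e_i$ to $\hat U^{t-1}$.

\begin{thm}\label{thm:regret}
For every $k$-locally logit model and a suitable $\eta$, depending only on $k$, $n$, $T$ and the setting,
\[
R_T\le C\sqrt{n^{\rho_k}\,T\ln n}\quad\text{(experts)},\qquad
R_T\le C\sqrt{n^{1+\rho_k}\,T\ln n}\quad\text{(MAB)}.
\]
\end{thm}

\begin{proof}
We follow the potential argument of \citet{ALT16}. Telescope the function $\eta E(\cdot/\eta)$ along $U^t$, or along the unbiased estimates $\hat U^t$, and use $E(u)\ge\max_iu_i$. This bounds $R_T$ by $\eta E(0)$ plus the expected sum of the Bregman divergences of the steps. By Lemma~\ref{lem:basic}(iii), each divergence is at most $\sK$ times the corresponding divergence for $E_0$.

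In the experts setting, the latter is at most $1/(2\eta)$. Hence
\[
R_T\le\eta(1+\ln n)+\frac{\sK T}{2\eta}.
\]
In the MAB setting, we use
\[
E_0(u-\gamma e_i)-E_0(u)+\gamma q_i\le q_i(e^{-\gamma}-1+\gamma)\le q_i\gamma^2/2,\qquad\gamma\ge0 .
\]
Arm $i$ is sampled with probability $p_i$, and then $\gamma\le1/(\eta p_i)$. By Lemma~\ref{lem:basic}(ii), the expected divergence per round is at most $\sK\sum_iq_i/(2\eta p_i)\le9\sK n/(4\eta)$. Hence
\[
R_T\le\eta(1+\ln n)+\frac{9\sK nT}{4\eta}.
\]
Insert Theorem~\ref{thm:upper} and optimize $\eta$.
\end{proof}

The loss for $k\le9$ cannot be avoided by tuning, even when the learner knows the model.

\begin{thm}\label{thm:regretlower}
Let $3\le k\le9$, let $\delta>0$, and consider the model of Theorem~\ref{thm:lower}. For all sufficiently large $T$ and every $\eta>0$, some reward sequence in the experts setting gives
\[
R_T\ge c\sqrt{n^{\rho_k-\delta}\,T\ln n}.
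\]
\end{thm}

\begin{proof}
Put $\eta_*=\sqrt{n^{\rho_k-\delta}T/\ln n}$. Take $T$ so large that $\eta_*\ge1/\gamma_0$ and $T\ge\max\{2,\eta_*\ln n\}$.

If $\eta\ge\eta_*$, let $u^t=e_1$ for all $t$. While $t-1\le\eta\ln n$, softmax gives arm $1$ probability at most $n/(2n-1)\le2/3$. By Theorem~\ref{thm:lower}(i), each such round contributes at least $1/6$ to the regret. Thus $R_T\ge\eta_*\ln n/6$.

If $\eta<\eta_*$, choose $\xi$ as in \eqref{eq:signs} with $\gamma=1/\eta$. Alternate the rewards $\xi$ and $-\xi$, ending with $0$ if $T$ is odd. Then $U^T=0$, and Theorem~\ref{thm:lower}(ii) gives
\[
R_T=\Big\lfloor\frac T2\Big\rfloor\la p(\xi/\eta)-p(0),\xi\ra\ge\frac T6\,\P\big(\mathrm{gap}(\epsilon)\le1/\eta_*\big)\ge\frac{n^{\rho_k-\delta}\,T}{6\eta_*}. \qedhere
\]
\end{proof}

\begin{rem}
Theorems~\ref{thm:regret} and~\ref{thm:regretlower} show that $k$-local logit behavior guarantees regret $O(\sqrt{T\ln n})$ in the experts setting if and only if $k\ge10$. For $k\le9$, the bounds match up to a factor $n^{o(1)}$, and the lower bound needs a horizon that is large in terms of $n$. In the MAB setting, Corollary~\ref{cor:exact} determines the exponent of the differential consistency constant, but we do not claim a matching lower bound on the regret.
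\end{rem}

\end{document}
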